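# How to collect balls on a conveyor belt

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ball collecting problem, $k$ robots move on straight track-lines through the origin and catch as many of $n$ moving balls as possible. The problem is NP-hard for two robots. We study the case in which all balls have the same velocity, as on a conveyor belt, and no track-line is parallel to the belt.

We show that this case is solvable in polynomial time whenever the number of robots, their speed and their track-lines are fixed. For $k/2$ robots on each of two distinct lines, the best exponent of $n$ is $\Theta(k(1+\Lambda))$ under the Exponential Time Hypothesis. Here $\Lambda$ is an explicit function of the two angles and the robot speed, and it grows asymptotically linearly with the speed. If the lines are part of the input and $k\ge2$ is fixed, the problem is polynomial when the robots are at most as fast as the belt, and NP-hard for every greater speed. If the balls have one direction but two speeds, however close, it is NP-hard for two robots on a suitable fixed pair of lines.

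*Keywords:* Ball collecting problem; Moving-target TSP; Partially ordered set; Exponential Time Hypothesis

## 1. Introduction

In moving-target TSP, a salesman visits cities that move with constant velocities [12]. The difficulty depends strongly on these velocities. Hammar and Nilsson [10] showed that the planar problem is hard to approximate in general, but has a PTAS when all velocities are equal.

Asahiro, Horiyama, Makino, Ono, Sakuma and Yamashita [2] introduced the *ball collecting problems* (BCPs), in which some targets may be impossible to reach. There are $n$ balls moving in the plane with constant velocities, and $k$ robots that start at the origin at time $0$. Robot $j$ moves with speed at most $v$ on a track-line $\ell_j$ through the origin. The problems are:

(i) to decide whether the robots can collect all balls;

(ii) to maximize the number of collected balls;

(iii) to minimize the number of robots that collect all balls.

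They gave polynomial algorithms for robots that share one line. For several lines, they showed that (ii) is NP-hard for $k=2$, and that (i) is polynomial for $k=2$ and NP-complete for $k\ge3$. The later work on BCPs that we know concerns a single line: Gkikas and Radzik [9] studied weighted balls, and Hanaka et al. [11] studied robots with limited energy.

The first application named in [2] is picking components from conveyor belts. Objects on one belt all have the same velocity, whereas the hardness proof in [2] uses an unbounded number of velocities. We therefore ask: *are BCPs with several track-lines still hard on a conveyor belt?*

Formally, in a *belt BCP* every ball has velocity $(-1,0)$, so $v$ is the ratio of the robot speed to the belt speed. The line $\ell_j$ has angle $\theta_j\in(0,\pi)$. Robots do not obstruct each other, and balls may coincide. We call $(k,v,\ell_1,\dots,\ell_k)$ the *layout*. All given data, including $\cos\theta_j$ and $\sin\theta_j$, are rational. Running times omit a factor polynomial in the bit length of these numbers.

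The *exponent* of a layout is the infimum of all $\rho$ such that (ii) can be solved for that layout in $O(n^\rho)$ time. We show that every layout has a finite exponent. For two distinct lines, put

$$\mu_1=\frac{v|\sin(\theta_1-\theta_2)|}{\sin\theta_2},\qquad \mu_2=\frac{v|\sin(\theta_1-\theta_2)|}{\sin\theta_1},$$

$$\Lambda=\begin{cases}\sqrt{(\mu_1-1)(\mu_2-1)}&\text{if }\mu_1,\mu_2>1,\\ 0&\text{otherwise.}\end{cases}$$

Our main result is that, under the Exponential Time Hypothesis (ETH), the layout with $k/2$ robots on each line has exponent $\Theta(k(1+\Lambda))$. The implied constants are absolute. Thus two robots on two fixed lines can always be scheduled in polynomial time, but the degree of the polynomial must grow linearly with their speed.

Table 1 summarizes the results. In addition, we show that the common velocity is essential: two ball speeds in one direction already make a fixed layout with two robots NP-hard.

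**Table 1.** Problem (ii) on a belt, for fixed $v$. Lower bounds on exponents assume ETH and even $k$.

| Lines $\ell_j$ | $v\le1$ | $v>1$ |
|---|---|---|
| Fixed, with $k$ fixed | polynomial | polynomial |
| Two fixed lines, $k/2$ robots each | exponent $\Theta(k)$ | exponent $\Theta(k(1+\Lambda))$ |
| Part of the input | $n^{O(k)}$ | APX-hard for $k=2$; even (i) is NP-complete for $k\ge3$ |
| Part of the output | $n^{O(k)}$, tight if $v<1$ | polynomial in $n$ and $k$ |

For $v\le1$, all robots meet the balls in a common order, and an $n^{O(k)}$ bound is to be expected from algorithms for disjoint paths in acyclic digraphs [8]. For $v>1$ there need be no such order. The paths of two robots, drawn on the belt, can then cross like the rows and columns of a grid.

Our algorithm uses the fact that these paths are packed curves in the sense of Driemel, Har-Peled and Wenk [7]. Packed graphs have small separators [6]. Here the packed graph is the unknown solution, so we search for its separators by dynamic programming over rectangles, in the manner of Arora [1] and Mitchell [15].

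Our lower bound encodes values by parallel lanes, an idea familiar from disjoint paths [17] and grid tiling [5]. The additional point is that a single robot can be forced to select $\Omega(\Lambda)$ independent lanes. Stating an ETH bound for each fixed parameter value follows [4].

Section 2 treats fixed layouts. Section 3 gives the NP-hard cases with a fixed number of robots, and Section 4 treats track-lines that may be chosen. Section 5 concludes the paper.

## 2. Belt BCPs with a fixed layout

### 2.1. Cone orders

We identify a ball with its initial position $p=(x,y)$. It crosses $\ell_j$ at time $t_j(p)=x-y\cot\theta_j$, at signed distance $y/\sin\theta_j$ from the origin. Hence a robot on $\ell_j$ can catch $q$ after $p$ exactly when $q-p$ lies in the cone

$$C_j=\Big\{(x,y): t_j(x,y)\ge \frac{|y|}{v\sin\theta_j}\Big\}=\{(x,y):x\ge a_jy,\ x\ge b_jy\},$$

where

$$a_j=\cot\theta_j-\frac1{v\sin\theta_j},\qquad b_j=\cot\theta_j+\frac1{v\sin\theta_j}.$$

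In that case we write $p\preceq_j q$. This is the partial order of [2, Section 2.1], except that the orders of all lines now live in one plane.

**Proposition 1.** *A robot on $\ell_j$ can collect a set of balls if and only if the set is a $\preceq_j$-chain contained in $C_j$.*

The extreme rays of $C_j$ are spanned by $(b_j,1)$ and $(-a_j,-1)$, and $(1,0)$ is interior to $C_j$. A sufficiently long translation to the right therefore puts any finite set inside every $C_j$, without changing the orders. We apply such a translation tacitly at the end of each reduction. A ball of integer *weight* $W$ stands for $W$ coincident balls.

**Lemma 1.** *Let $\ell_1\neq\ell_2$. If $\Lambda=0$, then $\preceq_1$ and $\preceq_2$ have a common linear extension. If $\Lambda>0$, there are rational linear coordinates $(X,Y)$ in which*

$$C_1=\{-L_1X\le Y\le L_1'X\},\qquad C_2=\{-L_2Y\le X\le L_2'Y\},$$

*where $\Lambda/2\le L_j\le2\Lambda$ and $L_j<L_j'$.*

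**Proof.** Since $t_1-t_2=y\sin(\theta_1-\theta_2)/(\sin\theta_1\sin\theta_2)$, we have $C_j=\{|t_1-t_2|\le\mu_jt_j\}$.

Suppose that $\mu_1\le1$. Nonzero vectors of $C_1$ have $t_2\ge0$ and $t_1>0$, and nonzero vectors of $C_2$ have $t_2>0$. So the lexicographic order of $(t_2,t_1)$ extends both orders. The case $\mu_2\le1$ is symmetric.

Otherwise, let $s$ be a power of two within a factor $2$ of $\sqrt{(\mu_2-1)/(\mu_1-1)}$, and put $X=t_1$, $Y=st_2$. Then $L_1=s(\mu_1-1)$, $L_1'=s(\mu_1+1)$, $L_2=(\mu_2-1)/s$ and $L_2'=(\mu_2+1)/s$. □

### 2.2. Rectangle based algorithm

A polygonal path is *$\lambda$-packed* if, for every $r$, its length inside any axis-parallel square of side $r$ is at most $\lambda r$.

**Lemma 2.** *Let $P$ be a set of $n\ge2$ points in the plane with nonnegative weights, and let $D_1,\dots,D_k$ be acyclic digraphs with vertices in $P$. Suppose that every directed path of $D_j$, drawn with straight arcs, is $\lambda_j$-packed, where $\lambda_j\ge1$. Put $\lambda=\sum_j\lambda_j$. In $n^{O(\lambda)}$ time we can choose one possibly empty path in each $D_j$ so that the covered weight is maximum.*

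**Proof.** Give the arcs of $D_j$ color $j$, and let $A^*$ be the set of colored arcs of an optimal solution.

We first show that $A^*$ has a decomposition with small boundaries. Start with a rectangle that contains $P$ in its interior. Let $R$ be a current rectangle containing at least two points, and let $r$ be the length of its longer side. Consider the segments across $R$ that are perpendicular to this side and meet its middle half.

The arcs of $A^*$ have total length at most $\lambda r$ in $R$. Hence such a segment meets at most $2\lambda$ of them on average. Cut $R$ along one that meets at most $2\lambda$ arcs and contains no point of $P$, and recurse. The diameters tend to zero, so the process stops. Every side of every rectangle lies in a cut or in the initial boundary. Thus each rectangle contains exactly one end of at most $8\lambda$ arcs of $A^*$.

The algorithm guesses which paths are empty and discards their colors. It also guesses the first vertex $p_j$ and the last vertex $q_j$ of every other path. There are $n^{O(k)}$ guesses. Call a set of colored arcs *balanced at $p$* if, in every color $j$,

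$$\operatorname{outdeg}_j(p)-\operatorname{indeg}_j(p)=[p=p_j]-[p=q_j].$$

Since $D_j$ is acyclic, a set that is balanced everywhere consists of one path from $p_j$ to $q_j$ in each color.

A *state* is a pair $(Q,F)$. Here $Q$ is a nonempty intersection of $P$ with an axis-parallel rectangle, and $F$ is a set of at most $8\lambda$ colored arcs, each with exactly one end in $Q$. Since $k\le\lambda$, there are $n^{O(\lambda)}$ states. A *completion* of $(Q,F)$ is obtained by adding arcs inside $Q$ to $F$ so that the result is balanced at every point of $Q$. Its *value* is the weight of the points of $Q$ that are incident with one of its arcs or equal to some $p_j$.

For $|Q|=1$, let $f(Q,F)$ be the value of $F$ if $F$ is a completion, and $-\infty$ otherwise. For $|Q|\ge2$, let

$$f(Q,F)=\max\ \big(f(Q_1,F_1)+f(Q_2,F_2)\big).$$

The maximum is over pairs of states such that an axis-parallel line splits $Q$ into $Q_1$ and $Q_2$, and $F$ is the symmetric difference of $F_1$ and $F_2$. In particular, $F_1$ and $F_2$ agree on the arcs between $Q_1$ and $Q_2$.

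By induction, every finite $f(Q,F)$ is the value of a completion. For the correct guess, the decomposition above shows that $f(P,\emptyset)$ is at least the optimum; cuts with an empty side are skipped. The table and an optimal solution are computed in $n^{O(\lambda)}$ time. □

**Theorem 1.** *With given track-lines, the belt BCPs (i), (ii) and (iii) can be solved in time*

(a) *$n^{O(\lambda)}$, where $\lambda=(1+v)\sum_{j=1}^k(1+|\cot\theta_j|)$;*

(b) *$n^{O(k)}$, if $v\le1$;*

(c) *$n^{O(k(1+\Lambda))}$, if each robot uses one of two distinct lines.*

**Proof.** It suffices to solve (ii), since for (iii) we can try all subsets of the robots. Merge coincident balls into weighted points. Let $D_j$ be the digraph of the strict order $\prec_j$ on the balls in $C_j$. By Proposition 1 and Lemma 2, it remains to bound the packedness.

Suppose that a linear function $\varphi$ satisfies $|z|\le\varphi(z)$ for all $z\in C_j$. Then $\varphi$ increases at rate at least $1$ along any path of $D_j$. Hence we may take $\lambda_j$ to be the sum of the absolute values of the coefficients of $\varphi$.

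(a) Every $z\in C_j$ has the form $t_j(z)(1,0)+d(\cos\theta_j,\sin\theta_j)$ with $|d|\le vt_j(z)$. Take $\varphi=(1+v)t_j$.

(b) The same expression shows that nonzero vectors of $C_j$ have positive $x$-coordinate. Sorting by $x$ thus gives a common linear extension. Keep the digraphs, but redraw their vertices on a horizontal line in this order. All paths are now $1$-packed.

(c) If $\Lambda=0$, use Lemma 1 and redraw as in (b). Otherwise draw the points in the coordinates $(X,Y)$. On $C_1$ we have $|X|+|Y|\le(1+2L_1)X+Y$, and symmetrically on $C_2$. So $\lambda_j=2+4\Lambda$ suffices. □

### 2.3. Zigzag based reduction

In this subsection there are $h$ robots on each of two distinct lines. A robot on $\ell_j$ has *type $j$*.

For use in Section 3.2, we also allow balls of a second velocity $(-w,0)$, where $w>0$. Such a ball with initial position $(x,y)$ crosses $\ell_j$ at the same time and place as the unit-speed ball

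$$\big(x/w+(1-1/w)\,y\cot\theta_j,\ y\big).$$

Define

$$S(x,y)=(x+\sigma y,\,y),\qquad \sigma=(1-1/w)(\cot\theta_2-\cot\theta_1).$$

For each point $p$ there is then a ball of speed $w$ that type 1 *sees* at $p$ and type 2 sees at $S(p)$. The map $S$ commutes with horizontal translations. On a belt we have $w=1$, and $S$ is the identity.

A *zigzag of type $j$* is a polygonal path $z_0z_1\cdots z_M$ whose edge vectors are alternately positive multiples of $(b_j,1)$ and $(-a_j,-1)$. These are the extreme directions of $C_j$, so $z_s\preceq_jp\preceq_jz_{s+1}$ forces $p$ to lie on the edge $z_sz_{s+1}$. This gives the following property.

**(Z)** A point that is $\preceq_j$-comparable with every corner lies on the zigzag, or strictly precedes $z_0$, or strictly follows $z_M$.

Two segments *cross* if they are not parallel and their relative interiors meet. Let $Z_1$ and $Z_2$ be zigzags of types 1 and 2. Their *crossing graph* $H$ has their edges as vertices, and joins an edge $e$ of $Z_1$ to an edge $f$ of $Z_2$ if $e$ or $S(e)$ crosses $f$. Let $H^{(h)}$ be obtained from $H$ by replacing each vertex by $h$ copies and each edge by $K_{h,h}$.

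A *binary CSP* on a graph asks for a value in $[m]=\{1,\dots,m\}$ at each vertex, given a list of forbidden pairs of values for each edge.

**Lemma 3.** *Given $Z_1$, $Z_2$ and a binary CSP on a subgraph of $H^{(h)}$, we can construct in polynomial time a set of balls of speeds $1$ and $w$, and a number $T$, such that the robots can collect at least $T$ balls if and only if the CSP is satisfiable. If the layout, $w$ and the zigzags are fixed, there are $O(m^3)$ balls, and their coordinates have $O(\log m)$ bits.*

**Proof.** The intervals $(a_1,b_1)$ and $(a_2,b_2)$ are different. After exchanging the types if necessary, there is a number $c\in(a_2,b_2)\setminus[a_1,b_1]$. One of the vectors $\pm(c,1)$ is interior to $C_1$; call it $\gamma_1$. Neither $\gamma_1$ nor $-\gamma_1$ lies in $C_2$. Put $\gamma_2=(1,0)$.

*Step 1: routes.* Call the given edges *active*. By adding two long edges at each end of a zigzag, we can move its first corner arbitrarily far to the left and its last corner arbitrarily far to the right. Do this first for $Z_2$, and then, with much longer edges, for $Z_1$. Translate $Z_2$ slightly so that no corner of either zigzag lies on the other.

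The *routes of type $j$* are the translates of $Z_j$ by $i\varepsilon(\cos\theta_j,\sin\theta_j)$, for $i=1,\dots,h$. Routes of one type are disjoint, because $t_j$ increases strictly along $Z_j$ and is invariant under these translations. For long enough extensions and small $\varepsilon>0$, all crossings persist and the following hold.

- **(R1)** No corner of a route lies on another route.
- **(R2)** In $\preceq_1$, all points of type-2 routes lie between the two ends of each type-1 route.
- **(R3)** In $\preceq_2$, all points of active type-1 edges lie between the two ends of each type-2 route.

The translation in direction $(\cos\theta_j,\sin\theta_j)$ increases $x-a_jy$ and decreases $x-b_jy$. One of these two functions is constant on each edge. This gives one more property.

- **(R4)** For each $s$, the $s$-th corners of the type-$j$ routes are pairwise $\preceq_j$-incomparable. If corner $s$ of route $i$ is comparable with corner $s+1$ of route $i'$, then $i'\le i$ for one parity of $s$, and $i'\ge i$ for the other.

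The routes have $N=h|V(H)|$ active edges in total. We identify them with the vertices of $H^{(h)}$.

*Step 2: balls.* Let $K=h+m+1$, and let $\eta>0$ be small. For a route $z_0\cdots z_M$ of type $j$, write $z_s(\tau)=z_s+\tau\eta\gamma_j$. For an active edge $e=z_sz_{s+1}$ and a value $u\in[m]$, *lane $u$ of $e$* is the segment from $z_s(sK+h+u)$ to $z_{s+1}(sK+h+u)$.

We place four kinds of balls. Only conflict balls may have a speed other than $1$.

- *Anchors.* At each corner $z_s$, place the $h+1$ balls $z_s(sK),\dots,z_s(sK+h)$.
- *Gates.* Place a ball at each end of each lane. These are its *entry* and its *exit*.
- *Conflict balls.* For every forbidden pair $(u,u')$ of a constraint $(e,f)$, place a ball of weight $1$ that type 1 sees on lane $u$ of $e$ and type 2 sees on lane $u'$ of $f$. This is possible because $e$ or $S(e)$ crosses $f$.
- *Fillers.* By (R1), each active edge $e$ has an interior point $q_e$ that lies on no other route. On each lane of $e$, place a ball at the corresponding translate of $q_e$. Choose its weight so that the conflict balls and the filler of this lane weigh exactly $U=Nm$.

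Conflict balls and fillers are called *light*. A conflict ball *belongs* to the two routes for which it was placed, and every other ball belongs to one route.

Each gate has weight $W=NmU+1$, which exceeds the total light weight. Each anchor weighs one more than all gates and light balls together. Put

$$T=(\text{total weight of the anchors})+N\big((m+1)W+U\big).$$

The *site* of a ball, for type $j$, is the limit as $\eta\to0$ of the point at which type $j$ sees it. Since $C_j$ is closed, we can choose $\eta$ so small that every relation $\preceq_j$ between two balls also holds between their sites.

The size requirements in Steps 1 and 2 are polynomially many strict linear inequalities with coefficients of polynomial size. The construction therefore takes polynomial time. For fixed routes we can take $\eta=\Theta(1/m)$, and the total weight is $O(m^3)$.

*Step 3: from an assignment to a schedule.* Assign one robot to each route. It takes all anchors of the route. On an active edge with value $u$, it takes entries $1,\dots,u$, then the light balls of lane $u$, and then exits $u,\dots,m$. These balls form a chain. If the assignment is satisfying, no conflict ball is counted twice, so the collected weight is $T$.

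*Step 4: every robot follows a route.* Suppose that a schedule collects weight at least $T$. Then it collects every anchor.

The $h+1$ anchors at a type-1 corner are pairwise $\preceq_2$-incomparable, by the choice of $\gamma_1$. So some type-1 robot takes one of them. By (R4), for each $s$ this matches the $h$ robots of type 1 bijectively with the $s$-th corners. A permutation of $[h]$ that never increases an index, or never decreases one, is the identity. By (R4) again, each type-1 robot thus takes an anchor at every corner of a single route. We say that it *owns* this route.

No site strictly precedes the first corner of this route, or strictly follows its last corner. This follows from (R2) for sites on type-2 routes, and from (R4) for sites on type-1 routes. By (Z), all balls taken by the robot have their sites on its route. By (R1), the choice of $q_e$ and the disjointness of the type-1 routes, these balls belong to its route.

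In particular, all type-2 anchors are taken by type-2 robots. As before, each of these robots owns a route. The same argument, with (R3) in place of (R2), shows that every gate or light ball that it takes belongs to its route.

*Step 5: from a schedule to an assignment.* Consider an active edge $e$. Its entry $u$ and its exit $u'$ are comparable for the owner only if $u\le u'$. Hence at most $m+1$ gates of $e$ are collected. Equality holds only if they are entries $1,\dots,u$ and exits $u,\dots,m$ for some $u=u(e)$. Since $W$ exceeds the total light weight, equality holds for every $e$.

A light ball of $e$ has its site in the interior of $e$. If the owner takes it, it therefore lies between entry $u(e)$ and exit $u(e)$ in the order, and so it lies on lane $u(e)$. The collected light weight is thus at most $NU$ minus the number of constraints violated by $u(\cdot)$. This weight is at least $NU$, so no constraint is violated. □

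### 2.4. The exponent for two track-lines

We use the following consequence of ETH [13]: there is a $\delta>0$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided in $O(3^{\delta\nu})$ time.

**Theorem 2.** *Assume ETH. There are absolute constants $c,c'>0$ such that, for all distinct lines $\ell_1,\ell_2$, all $v>0$ and all $h\ge1$, the exponent of the belt layout with $h$ robots on each line lies between $c\,h(1+\Lambda)$ and $c'h(1+\Lambda)$.*

**Proof.** The upper bound is Theorem 1(c), and does not need ETH.

For the lower bound, put $r=\max\{1,\lfloor\Lambda/5\rfloor\}$. We construct zigzags with crossing graph $K_{r,r}$. If $\Lambda<5$, take two crossing segments with nonparallel extreme directions of $C_1$ and $C_2$.

If $\Lambda\ge5$, use the coordinates of Lemma 1. Let $Z_1$ start at $(0,-1)$ and bounce between the lines $Y=-1$ and $Y=1$ for $r$ edges. Each edge increases $X$ by at most $2/L_1\le4/\Lambda$, so $Z_1$ stays in $0\le X\le4/5$. Define $Z_2$ in the same way with $X$ and $Y$ exchanged. Every edge of $Z_1$ joins the bottom and the top of the square $[-1,1]^2$, and every edge of $Z_2$ joins its left and right sides. Hence each edge of $Z_1$ crosses each edge of $Z_2$.

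Thus $H^{(h)}=K_{q,q}$, where $q=hr\ge h(1+\Lambda)/11$.

Given a graph with $\nu$ vertices, add fewer than $q$ isolated vertices and split the vertex set into $q$ equal groups. Give each group one variable on each side of $K_{q,q}$. Both range over the $m=3^{\lceil\nu/q\rceil}$ colorings of the group. Require the two variables of a group to be equal and to be proper colorings. Require variables of different groups, on opposite sides, to color the edges between these groups properly. This CSP is satisfiable exactly when the graph is 3-colorable.

Lemma 3, with $w=1$, turns it into a belt instance with $O(m^3)$ balls. This takes $O(m^{d})$ time for an absolute constant $d$. Suppose that (ii) can be solved in $O(n^\rho)$ time; necessarily $\rho\ge1$. Then 3-colorability can be decided in time

$$O(m^{d}+m^{3\rho+1})=O\big(3^{(d+4)\rho\nu/q}\big).$$

Therefore $\rho>\delta q/(d+4)$. □

Taking $r=1$ and $h=\nu$ in the same reduction gives the next statement.

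**Corollary 1.** *For any fixed $v>0$ and any two fixed distinct lines, the belt BCP (ii) is NP-hard if the number of robots is part of the input.*

## 3. The NP-hard cases with a fixed number of robots

### 3.1. Robots faster than the belt

The bound in Theorem 1(b) does not depend on the lines. We show that the condition $v\le1$ is sharp, unless P = NP.

**Theorem 3.** *Fix any $v>1$, and let two track-lines be part of the input. The belt BCP (ii) is APX-hard for $k=2$. For every fixed $k\ge3$, the belt BCP (i) is NP-complete, and hence (ii) and (iii) are NP-hard. The same holds if two distinct lines are fixed and $v$ is part of the input.*

**Proof.** Problem (i) is in NP by Proposition 1.

Let $E_1,\dots,E_M$ be the edges of a $k$-uniform hypergraph on $[\nu]$. We first arrange that $\Lambda\ge12M+2\nu$. If the lines are fixed, take $v$ large. If $v>1$ is fixed, take $\theta_1=\pi/2$, so that, for small $\theta_2$,

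$$\Lambda^2=(v\cot\theta_2-1)(v\cos\theta_2-1).$$

It suffices to let $\tan(\theta_2/2)$ be the reciprocal of a polynomially large integer. In the coordinates of Lemma 1, we now have $L_1\ge\nu$ and $L_2\ge6M$.

Put $k-1$ robots on $\ell_1$ and one on $\ell_2$. For each $i$ and each $u\in E_i$, place

$$\text{a left ball at }(i,\ u+i/L_2')\quad\text{and a right ball at }(2M+i,\ u+i/L_2').$$

This gives $2M$ columns of $k$ balls each.

Two balls in one column are $\preceq_1$-incomparable. Two balls in different columns are $\preceq_1$-comparable, since $|\Delta Y|\le\nu\le L_1|\Delta X|$. So the robots on $\ell_1$ can collect precisely the sets with at most $k-1$ balls in each column.

For $\preceq_2$ there are three cases.

- Balls of different vertices are comparable, since $|\Delta Y|\ge1/2$ and $|\Delta X|<3M\le L_2/2$.
- Balls of one vertex on the same side are comparable, since their difference is a multiple of $(L_2',1)$.
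- Balls of one vertex on opposite sides are incomparable, since $L_2'|\Delta Y|<M<|\Delta X|$.

A maximal $\preceq_2$-chain therefore colors each vertex left or right, and contains its balls on that side. A column loses one ball if this chain misses it, and no ball otherwise. The chain misses one of the two columns of $E_i$ if $E_i$ is monochromatic, and neither column otherwise. So the optimum is $2kM$ minus the minimum number of monochromatic edges in a 2-coloring.

For fixed $k\ge3$, 2-colorability of $k$-uniform hypergraphs is NP-complete [14]. For $k=2$, the optimum is $3M$ plus the size of a maximum cut. A maximum cut has at least $M/2$ edges, so this is an L-reduction from MAX CUT, which is APX-hard [3,16]. □

### 3.2. Balls with two speeds

**Theorem 4.** *For every $v>0$ and every $w>0$ with $w\ne1$, there is a fixed pair of track-lines such that problem (ii), with one robot on each line, is NP-hard for balls with velocities in $\{(-1,0),(-w,0)\}$.*

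**Proof.** Take $\theta_1=\pi/2$, and let $c=\cot\theta_2>0$ be small. Then $\sigma=c(1-1/w)\ne0$, and

$$a_2-a_1=c-O(c^2)>0,\qquad a_2-a_1-\sigma=c/w-O(c^2)>0. \tag{1}$$

Fix such a pair of lines. Given $r\ge2$, we construct zigzags whose crossing graph contains a subdivision of the $r\times r$ grid.

Let $Z_j$ be an infinite zigzag of type $j$ that bounces between two horizontal lines at distance $1/(b_j-a_j)$. It has period $(1,0)$. Since $b_2-a_2>b_1-a_1$, we can place the strip of $Z_2$ in the interior of the strip of $Z_1$.

Let $e_i$, $i\in\mathbb Z$, be the descending edges of $Z_1$. Let $f_i$ be the descending edge of $Z_2$ from the top corner $P_i$ to the bottom corner $Q_i$, and let $f_i'$ be the ascending edge from $Q_{i-1}$ to $P_i$. Increasing $i$ by one translates each of these by $(1,0)$.

Put $\varphi=x-a_1y$ and $\psi=x-(a_1+\sigma)y$. The function $\varphi$ has a constant value $\xi_i$ on $e_i$, and $\psi$ has the same value on $S(e_i)$. By (1), both functions decrease along every $f_i$ and increase along every $f_i'$.

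Fix a small $\zeta>0$. Translate $Z_1$ horizontally so that $\xi_i=\varphi(P_i)-\zeta$. Then $e_i$ crosses $f_i'$ and $f_i$.

Translating both zigzags vertically by $D$ preserves these crossings, and changes $\xi_i-\psi(Q_{i+r})$ by $\sigma D$. Choose $D$ so that this difference equals $\zeta$. Then $S(e_i)$ crosses $f_{i+r}$ and $f'_{i+r+1}$.

The crossing graph now contains the paths

$$e_i,\ f_{i+r},\ e_{i+r}\qquad\text{and}\qquad e_i,\ f'_{i+r+1},\ e_{i+r+1}.$$

The indices $sr+s'(r+1)$ with $0\le s,s'<r$ are distinct. Hence the parts of the zigzags with indices in $[0,2r^2]$ give the $r\times r$ grid with every edge subdivided once.

Binary CSP on square grids, with $r$ and $m$ in the input, is NP-hard, since it includes GRID TILING [5, Section 14.4.1]. It remains so after subdivision, because a new vertex can be forced to copy one of its neighbors. Lemma 3 with $h=1$ completes the proof. □

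## 4. Belt BCPs with chosen track-lines

We now let the schedule choose each $\theta_j\in(0,\pi)$. The belt speed is again the threshold, but this time the fast robots give the easy case.

**Theorem 5.** *For belt BCPs in which the track-lines are part of the output, the following hold.*

(a) *If $v>1$, two robots can collect all balls that can be collected at all. Problems (i), (ii) and (iii) are then solvable in polynomial time, even if $k$ is part of the input.*

(b) *If $v\le1$, problems (i) and (ii) are solvable in $n^{O(k)}$ time.*

(c) *For every fixed $v<1$, problem (ii) is NP-hard if $k$ is part of the input. Under ETH, there is an absolute constant $c>0$ such that it cannot be solved in $O(n^{ck})$ time for any fixed even $k$.*

**Proof.** Write $a(\theta)$, $b(\theta)$ and $C(\theta)$ for the quantities of Section 2.1.

(a) A ball with $y=0$ and $x<0$ never meets a track-line. As $\theta\to0$, both $a(\theta)$ and $b(\theta)$ tend to $+\infty$. So any given vector with $y<0$ lies in $C(\theta)$ for small $\theta$.

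Order the remaining balls with $y\le0$ by decreasing $y$, and break ties by increasing $x$. For small $\theta$ they form a chain in $C(\theta)$. Symmetrically, a robot with $\theta$ close to $\pi$ collects all balls with $y>0$. The case of one robot is solved in $O(n^3\log n)$ time by [2, Theorem 9(i)].

(b) By [2, Lemmas 2 and 3], the reachability digraph on the balls and the origin takes only $O(n^2)$ different forms as $\theta$ varies, and these can be listed in polynomial time. Try all $k$-tuples of them, and proceed as in Theorem 1(b).

(c) Put $s_0=1/v-1>0$. For every $\theta$ we have $a(\theta)\le-s_0$ and $b(\theta)\ge s_0$. So no robot can collect two balls with $|\Delta x|<s_0|\Delta y|$.

Fix two distinct angles with $|\cos\theta_j|<v$, and let $k=2h$. Near $k$ distinct points of a vertical line, place $k$ tiny zigzags with two edges each, $h$ of each type. Put a heavy ball at each corner. A robot can take heavy balls from only one of these zigzags. If all heavy balls are collected, each robot therefore takes all three corners of one zigzag.

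Suppose that a robot with angle $\theta$ does so for a zigzag of type $j$. Then neither $a_j$ nor $b_j$ lies in $(a(\theta),b(\theta))$. This interval contains $0$, and so it is contained in $(a_j,b_j)$. With $g=\cot\theta$ and $g_j=\cot\theta_j$, we obtain

$$|g-g_j|\le\frac{\sqrt{1+g_j^2}-\sqrt{1+g^2}}{v}\le\frac{|\cos\theta_j|}{v}\,|g-g_j|.$$

The second inequality is the convexity of $\sqrt{1+g^2}$. Hence $\theta=\theta_j$.

Far to the right of these balls, place the instance from the proof of Theorem 2 with $r=1$. Let each heavy ball outweigh this entire instance. An optimal schedule collects all heavy balls, and so it has $h$ robots on each of $\ell_1$ and $\ell_2$. These robots can then follow any schedule for that instance. The claims follow as in Theorem 2 and Corollary 1. □

## 5. Conclusion and discussions

A common ball velocity makes the BCPs polynomial for every fixed layout. Under ETH, the exponent of (ii) for two equally staffed lines is determined up to an absolute constant. With given lines, tractability for a fixed number of robots is lost if fast robots may be placed on arbitrary lines, or if a second ball speed is allowed.

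For $w=1$, the proof of Lemma 3 uses only that the intervals $(a_1,b_1)$ and $(a_2,b_2)$ differ. It therefore also applies to $h$ slow and $h$ fast robots on a *single* line. There, (ii) is NP-hard when $h$ is part of the input, although it is polynomial for robots of equal speed [2].

We leave two questions open. The first is to determine the exponent for three or more lines, or for unequal numbers of robots on two lines. The second concerns problem (i) with three robots. Theorem 1 solves it in polynomial time for every fixed layout, but our lower bound on the exponent applies only to (ii). We do not know whether the degree for (i) must grow with the speed.
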